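# The Gradient Complexity of Nonsmooth Time-Varying Regression with Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many gradient evaluations per sample are needed to track a strongly convex regularized least squares problem with a Gaussian sensing matrix and stationary Gaussian data. The regularizer may be any closed convex function minimized at the origin, provided that the optimizer has nonvanishing variance per coordinate. For root mean square error $\epsilon$ over $K\le\epsilon^4n$ samples in dimension $n$, the number is $1+K^{-1}\log\det(I+\Sigma/\epsilon^2)$, where $\Sigma$ is the autocorrelation matrix of the optimal trajectory. The lower bound covers all methods based on matrix-vector products, even those that know the future data. It is attained by a prediction step that minimizes the forward-backward envelope over the span of past iterates. For the high-dimensional elastic net with smooth signals and smooth nonzero noise, the best order in the sampling period under a bounded budget is exactly $3/2$. One exact Newton step per sample raises it to at least $9/4$.

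## 1. Introduction

We study the cost of tracking the solution of

$$x^*(t)=\arg\min_{x\in\mathbb R^n}\{f(x;t)+g(x)\},\tag{1}$$

where $f$ is a strongly convex quadratic and $g$ is convex and possibly nonsmooth. The problem is sampled at the times $t_k=kT_{\mathrm s}$, and a method must approximate $x_k^*=x^*(t_k)$ with little computation per sample. Our main example is the reconstruction of a changing signal from linear measurements.

Prediction-correction methods forecast the next solution and then refine the forecast. The forecast may use a Taylor model of the cost [2, 3], an extrapolation of past costs [4] or iterates [5], or an internal model of the data [6]. For smooth problems, a fixed number of gradient steps per sample can give error $O(T_{\mathrm s}^p)$ for any prescribed $p$ [5].

For nonsmooth problems, Bastianello, Simonetto and Carli [1] apply $P$ prediction and $C$ correction steps of a quasi-Newton method to the forward-backward envelope (FBE). Their error bound is $O(\zeta^CT_{\mathrm s}^2)+O(\zeta^{P+C}T_{\mathrm s})$ with $\zeta<1$, which is of first order for fixed $P$ and $C$. This leaves two questions. How much computation can the best possible prediction save? And does second-order information on the envelope change the attainable order?

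We answer both for Gaussian versions of the regression example in [1], counting products with the sensing matrix. Our contributions are:

*(i)* A prediction-correction algorithm whose number of gradient evaluations is bounded by a log-determinant of the optimal trajectory. This holds for every convex $g$ and every strongly convex quadratic $f$ with a fixed Hessian.

*(ii)* A matching lower bound for all first-order methods. It requires a Gaussian matrix, stationary Gaussian data, a nondegenerate optimizer and a horizon $K\le\epsilon^4n$. In this setting, exact knowledge of the future saves at most a constant factor over our algorithm, which uses no signal model.

*(iii)* The optimal order $3/2$ for the high-dimensional elastic net with smooth Gaussian signal and noise. Error $T_{\mathrm s}^2$ then takes $\Theta(\log(1/T_{\mathrm s}))$ gradients per sample, also for quasi-Newton methods. One exact Newton step and a fixed number of gradients per sample give error $O(T_{\mathrm s}^{9/4}+n^{-1/2})$.

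**Remark 1.** The closest tracking lower bounds that we know of [8] concern minimizers that may move arbitrarily by a bounded amount at each step. They do not limit prediction for smooth data. The work [7] allocates a budget within a given prediction-correction scheme. Semismooth predictor-corrector methods are analyzed in [9], on neighborhoods of unspecified size. Lower bounds for a single linear system or estimation problem appear in [10, 11, 12].

**Remark 2.** Projection on earlier solutions is Fischer's technique for linear systems [13], and log-determinant accounting is familiar from sequential learning [14]. Our lower bound combines Bolthausen's Gaussian conditioning, as used in [15], with the second-order Stein formula of Bellec and Zhang [16]. The analysis of the Newton step borrows their debiasing argument [17].

**Organization.** Sec. 2 gives the model and the algorithm, and Sec. 3 the general results. Sec. 4 treats the elastic net and Sec. 5 concludes. The proofs are in the Appendix.

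**Basic definitions.** $\Gamma_0(\mathbb R^n)$ denotes the proper closed convex functions. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For vectors $z_1,\dots,z_K$, the normalized Gram matrix $G(z)$ has entries $\langle z_k,z_l\rangle/n$. We write $\Delta^p$ for the $p$-th backward difference in $k$.

From now on, $c,C>0$ are constants that depend only on the fixed parameters in the hypotheses. They do not depend on $n$, $K$, $T_{\mathrm s}$ or $\epsilon$. The notation $a\asymp b$ means $cb\le a\le Cb$.

## 2. Prediction-Correction on the Span of Past Iterates

The algorithm needs only the first of the following assumptions.

**Assumption 1.** Up to a term independent of $x$, we have $f(x;t)=\frac12x^\top Qx-q(t)^\top x$ with $\mu I\preceq Q\preceq LI$ and $\mu>0$. Moreover $g\in\Gamma_0(\mathbb R^n)$. We set $\kappa=L/\mu$.

**Assumption 2.** The function $g\in\Gamma_0(\mathbb R^n)$ is minimized at the origin, and

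$$f(x;t)=\tfrac12\|Ax-b(t)\|^2+\tfrac\mu2\|x\|^2,\qquad b(t)=Ay(t)+e(t),$$

with $\mu>0$. The matrix $A\in\mathbb R^{d\times n}$ has independent $\mathcal N(0,1/n)$ entries, and $n/B\le d\le Bn$. The process $(y(t),e(t))$ is centered, stationary, Gaussian and independent of $A$. Its covariance at a fixed time is at most $B^2I$.

**Assumption 3.** We have $(y(t),e(t))=S\xi(t)$ for a fixed matrix $S$. The components of $\xi$ are independent stationary standard Gaussian processes with a common $C^\infty$ correlation function $\rho$.

Assumption 2 allows any norm, total variation, or convex constraint containing the origin. Under it, $Q=A^\top A+\mu I$, and we run the algorithms with $L=\mu+(\sqrt B+3)^2$. Assumption 1 then holds on the event $\mathcal E=\{\|A\|\le\sqrt B+3\}$, which has probability at least $1-e^{-2n}$. Assumption 3 is used only for results stated in terms of $T_{\mathrm s}$.

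### 2.1. First-order methods

Under Assumption 2, a *first-order method* is any randomized procedure that accesses $A$ through adaptively chosen products $Av$ and $A^\top w$. It is given $g$, $\mu$, all the laws, the vectors $b(t_1),\dots,b(t_K)$, and the entire realization of $(y,e)$. All other computation is free.

A gradient costs two products. An iteration of an accelerated or quasi-Newton method on the FBE needs a bounded number of products, and so does forming a Taylor model. The algorithm of [1] therefore belongs to this class.

Fix a horizon $K$. We define $N^*(\epsilon)$ as the infimum of the numbers $N\ge1$ for which some first-order method, with probability at least $1/2$, uses at most $2NK$ products and returns points with

$$\frac1{Kn}\sum_{k=1}^K\|x_k-x_k^*\|^2\le\epsilon^2.\tag{2}$$

The budget may be distributed freely over the samples.

### 2.2. Forward-backward envelope

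Let $\gamma=1/(2L)$ and $F_k=f(\cdot\,;t_k)+g$. The forward-backward map

$$\mathcal T_k(x)=\operatorname{prox}_{\gamma g}\big(x-\gamma\nabla f(x;t_k)\big)$$

is a $(1-\gamma\mu)$-contraction with fixed point $x_k^*$. The envelope [18] is

$$\begin{aligned}\mathrm M_k(x)&=\min_z\Big\{f(x;t_k)+\langle\nabla f(x;t_k),z-x\rangle+g(z)+\tfrac1{2\gamma}\|z-x\|^2\Big\}\\&=\min_z\Big\{F_k(z)+\tfrac12(z-x)^\top(2LI-Q)(z-x)\Big\}.\end{aligned}$$

Since $f$ is quadratic, $\mathrm M_k$ is smooth and strongly convex [19]. The second expression and the strong convexity of $F_k$ give

$$\tfrac\mu4\|x-x_k^*\|^2\le \mathrm M_k(x)-F_k(x_k^*)\le L\|x-x_k^*\|^2.\tag{3}$$

The nonsmooth cost $F_k$ need not satisfy such an upper bound. By (3), the minimizer of $\mathrm M_k$ on a subspace is within a factor $2\sqrt\kappa$ of the best approximation of $x_k^*$ from that subspace.

### 2.3. Proposed algorithm

> **Algorithm 1.** Input: accuracy $\epsilon$. For $k=1,2,\dots$:
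>
> 1. Evaluate $q(t_k)=-\nabla f(0;t_k)$.
> 2. *Prediction.* Let $x$ minimize $\mathrm M_k$ on $\operatorname{span}\{x_1,\dots,x_{k-1}\}$.
> 3. *Correction.* While $\|x-\mathcal T_k(x)\|>\gamma\mu\epsilon\sqrt n$, replace $x$ by $\mathcal T_k(x)$.
> 4. Set $x_k=x$ and store $Qx_k=\nabla f(x_k;t_k)+q(t_k)$.

The stored vectors determine $\nabla f(\cdot\,;t_k)$ on the span. The prediction thus uses proximal maps and linear algebra, but no new gradient. Each pass through the correction loop costs one gradient.

## 3. Complexity Analysis

We begin with a deterministic bound that holds on every instance.

**Theorem 1.** *Let Assumption 1 hold. Algorithm 1 satisfies $\|x_k-x_k^*\|\le\epsilon\sqrt n$ for all $k$. Over the first $K$ samples it evaluates at most*

$$\kappa\Big[\log\det\big(I+G(x^*)/\epsilon^2\big)+K(10+3\log\kappa)\Big]$$

*gradients.* $\square$

Our main result is that this bound cannot be improved on Gaussian instances, whatever the regularizer and the spectrum of the data. Define

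$$\Sigma=\mathbb E\,G(x^*),\qquad \Lambda_K(\epsilon)=\frac1K\log\det\big(I+\Sigma/\epsilon^2\big).$$

**Theorem 2.** *Let Assumption 2 hold, and suppose that $\mathbb E\|x_1^*-\mathbb Ex_1^*\|^2\ge v_0n$ for some $v_0>0$. If $0<\epsilon\le1$ and $1\le K\le\epsilon^4n$, then*

$$N^*(\epsilon)\asymp1+\Lambda_K(\epsilon).$$

*The constants depend only on $\mu$, $B$ and $v_0$. Algorithm 1 attains the upper bound.* $\square$

Some restriction on the horizon is necessary, because $n$ products reveal $A$. The variance condition excludes problems in which a constant vector already has small mean square error.

**Remark 3.** The matrix $\Sigma$ is Toeplitz. By Szegő's theorem [20], as $K\to\infty$ the quantity $\Lambda_K(\epsilon)$ decreases to

$$\frac1{2\pi}\int_{-\pi}^{\pi}\log\big(1+\mathcal S(\omega)/\epsilon^2\big)\,d\omega,$$

where $\mathcal S$ is the density of the absolutely continuous spectrum of the sampled trajectory. This is twice the information rate of a Gaussian process with that spectrum observed in white noise of variance $\epsilon^2$.

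The relevant spectrum is that of the optimizer, and a nonsmooth $g$ spreads it far beyond the spectrum of the data. To quantify this, let Assumption 3 hold. Let $\tau(\ell)$ be the smallest mean square error per coordinate with which $x^*(t)$ can be approximated by a polynomial in $\xi(t)$ of degree less than $\ell$. The coefficients may depend on $A$.

**Theorem 3.** *Let Assumptions 2 and 3 hold. Suppose that, for some $s,a>0$, we have $\tau(\ell)\asymp\ell^{-s}$ for all $\ell\ge1$ and*

$$|\rho(t)|\le(1+t^2)^{-a}\qquad\text{for }|t|\le KT_{\mathrm s}.\tag{4}$$

*If $T_{\mathrm s}\le1/2$, $\epsilon\le T_{\mathrm s}^{\,s}$ and $\log(1/T_{\mathrm s})\le K\le\epsilon^4n$, then*

$$N^*(\epsilon)\asymp1+\log\big(T_{\mathrm s}^{\,s}/\epsilon\big).\qquad\square$$

Thus the optimal order under a bounded budget is $s$. Condition (4) holds on every horizon for $\rho(t)=e^{-t^2/2}$, and up to a quarter period for the sinusoidal correlation $\rho(t)=\cos t$.

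The proof of Theorem 2 follows the volume of the part of the trajectory, and of its residuals, that lies outside the directions queried so far. An accurate method must make this volume small. Stein's formula shows that the component of the trajectory along a new query is duplicated in a direction that has not been queried. By stationarity, the duplication factor is the same at all times. Each product can therefore remove only a bounded amount of log-volume on average.

## 4. The Elastic Net

We now specialize to the regularizer used in [1].

**Assumption 4.** Assumptions 2 and 3 hold with $g=\lambda\|\cdot\|_1$ and $\lambda>0$. The noise is independent of the signal, and $e(t)\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$.

The signal covariance may be singular, so the signal may be sparse.

**Theorem 4.** *Under Assumption 4, $\tau(\ell)\asymp\ell^{-3/2}$ for all $\ell\ge1$. Consequently, if (4) holds, $T_{\mathrm s}\le1/2$, $\epsilon\le T_{\mathrm s}^{3/2}$ and $\log(1/T_{\mathrm s})\le K\le\epsilon^4n$, then*

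$$N^*(\epsilon)\asymp1+\log\big(T_{\mathrm s}^{3/2}/\epsilon\big).\qquad\square$$

In particular, no fixed number of quasi-Newton steps gives second-order tracking uniformly in the dimension, whatever the predictor. An exact Newton step does.

Given $\hat x$, let $z=\hat x-\gamma\nabla f(\hat x;t_{k+1})$. The unit Newton step on $\mathrm M_{k+1}$ returns the solution $x^+$ of the linear system

$$x_i^+=0\ \text{ if }|z_i|\le\gamma\lambda,\qquad \nabla_if(x^+;t_{k+1})+\lambda\operatorname{sign}z_i=0\ \text{ otherwise}.\tag{5}$$

> **Algorithm 2.** Input: $x_1$, $x_2$ and an integer $N_0$. For $k=2,3,\dots$:
>
> 1. *Prediction.* Set $\hat x=2x_k-x_{k-1}$.
> 2. *Newton step.* Compute $x^+$ from (5).
> 3. *Correction.* Set $x_{k+1}=\mathcal T_{k+1}^{N_0}(x^+)$.

**Theorem 5.** *Let Assumption 4 hold and $T_{\mathrm s}\le1/2$. Put $E_k=n^{-1}\mathbb E\big[\|x_k-x_k^*\|^2\mathbf 1_{\mathcal E}\big]$. There is an $N_0$, independent of $n$ and $T_{\mathrm s}$, for which Algorithm 2 satisfies*

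$$E_k\le C\big(T_{\mathrm s}^{9/2}+n^{-1}\big)+C\,2^{-k/2}(E_1+E_2)\qquad\text{for all }k.$$

*If the Newton step is omitted, so that $x^+=\hat x$, the bound holds with $T_{\mathrm s}^3$ in place of $T_{\mathrm s}^{9/2}+n^{-1}$.* $\square$

Two-point extrapolation therefore attains the optimal first-order exponent with a fixed budget at every sample. We do not claim that $9/4$ is optimal among methods that solve linear systems.

## 5. Conclusion

For nondegenerate regularized regression with Gaussian data, over horizons $K\le\epsilon^4n$, the autocorrelation of the optimal trajectory determines the gradient complexity of tracking up to constants. Prediction with the FBE on the span of past iterates attains this complexity. For the elastic net, the result separates first-order and quasi-Newton methods from exact Newton methods. The sharp constants, other matrix ensembles and the case $\mu=0$ remain open.

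## A. Proofs

### A.1. Preliminaries

For positive semidefinite $K\times K$ matrices, set $\Psi(P)=\log\det(I+P/\epsilon^2)$. This function is increasing and concave, with gradient $(P+\epsilon^2I)^{-1}\preceq\epsilon^{-2}I$. Hence, for $\theta\ge1$,

$$\Psi(\theta P+P')\le\Psi(P)+K\log\theta+\epsilon^{-2}\operatorname{tr}P',\tag{6}$$

$$|\Psi(P)-\Psi(P')|\le\epsilon^{-2}\sqrt K\,\|P-P'\|_F.\tag{7}$$

We also use $G(z+z')\preceq2G(z)+2G(z')$.

Let $\xi$ be a standard Gaussian vector. Let $F$ be locally Lipschitz, with $F(\xi)$ and $\nabla F(\xi)$ square integrable. The Poincaré inequality [21] states that $\mathbb E\|F-\mathbb EF\|^2\le\mathbb E\|\nabla F\|_F^2$. If $F$ takes values in the space of $\xi$, the second-order Stein formula [16] gives

$$\mathbb E\big(\langle\xi,F\rangle-\operatorname{div}F\big)^2\le\mathbb E\|F\|^2+\mathbb E\|\nabla F\|_F^2.\tag{8}$$

Finally, let $F=\sum_\ell F_\ell$ be the Hermite expansion by degree. If $\xi,\xi'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, then [21]

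$$\mathbb E\langle F(\xi),F(\xi')\rangle=\sum_\ell\varrho^\ell\,\mathbb E\|F_\ell\|^2,\qquad \mathbb E\|\nabla F_\ell\|_F^2=\ell\,\mathbb E\|F_\ell\|^2.\tag{9}$$

### A.2. Upper bound

By contraction, $\gamma\mu\|x-x_k^*\|\le\|x-\mathcal T_k(x)\|\le2\|x-x_k^*\|$. The stopping rule therefore gives the stated accuracy.

Let $d_k\sqrt n$ be the distance from $x_k$ to $\operatorname{span}\{x_j:j<k\}$. By (3), the prediction error is at most $2\sqrt\kappa\,(d_k+\epsilon)\sqrt n$. Since $\gamma\mu=1/(2\kappa)$, the number of passes through the loop is at most

$$1+2\kappa\log\big(8\kappa^{3/2}(1+d_k/\epsilon)\big)\le1+\kappa\log(128\kappa^3)+\kappa\log(1+d_k^2/\epsilon^2).$$

The $k$-th Cholesky pivot of $G(x)+\epsilon^2I$ is

$$\min_\theta\Big\{n^{-1}\Big\|x_k-\sum_{j<k}\theta_jx_j\Big\|^2+\epsilon^2(1+\|\theta\|^2)\Big\}\ge d_k^2+\epsilon^2.$$

Together with (6) and $\operatorname{tr}G(x-x^*)\le K\epsilon^2$, this gives

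$$\sum_k\log(1+d_k^2/\epsilon^2)\le\Psi(G(x))\le\Psi(G(x^*))+K(2+\log2).$$

Adding the $K$ gradients of step 1 proves Theorem 1. $\blacksquare$

Under Assumption 2, Jensen's and Markov's inequalities give $\Psi(G(x^*))\le4K\Lambda_K(\epsilon)$ with probability at least $3/4$. Intersecting with $\mathcal E$ proves the upper bound in Theorem 2.

### A.3. Sensitivity of the optimizer

Add a term $-\langle p,x\rangle$ to the cost and regard the minimizer $x$ as a function of $(A,y,e,p)$. Put

$$u=x-y,\qquad r=b-Ax=e-Au.$$

Comparing the costs at $x$ and at $0$ gives $\|x\|+\|r\|\le C(\|b\|+\|p\|)$.

Write $x=X(Q,q)$ with $q=A^\top b+p$. The map $X(Q,\cdot)$ is the gradient of the conjugate of $\frac12x^\top Qx+g$. It is Lipschitz, and for almost every $q$ it has a symmetric Jacobian $H$ with $0\preceq H\preceq Q^{-1}$. The optimality condition gives

$$X(Q',q)=X\big(Q,\,q-(Q'-Q)X(Q',q)\big).$$

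Hence $x$ is locally Lipschitz in all its arguments and differentiable wherever $H$ exists. With dots denoting variations and $\psi=\dot e+A\dot y-\dot Au$,

$$\dot x=H(\dot p+\dot A^\top r+A^\top\psi),\qquad \dot r=R\psi-AH(\dot p+\dot A^\top r),\tag{10}$$

where $R=I-AHA^\top$. Set $m_A=\mu/(\mu+\|A\|^2)$. From $H\preceq Q^{-1}$ and $HQH\preceq H$ we obtain

$$m_AI\preceq R\preceq I,\qquad \|H\|+\|AH\|\le C,\qquad \|H\|_F^2+\|AH\|_F^2\le C\operatorname{tr}H.\tag{11}$$

In this subsection and the next, we assume the hypotheses of Theorem 2 and perturb the problem. Let $\zeta\in\mathbb R^d$ and $\zeta'\in\mathbb R^n$ be independent standard Gaussian vectors, independent of everything else. Replace $e(t_k)$ by $e_k=e(t_k)+\epsilon\zeta$, and take $p=\epsilon\zeta'$.

Denote the resulting minimizer by $\tilde x_k$, and the associated quantities by $y_k,b_k,u_k,r_k,H_k,R_k$. Since $p$ has a density, (10) holds almost surely. By (10) and (11),

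$$\|\tilde x_k-x_k^*\|\le C\epsilon(\|\zeta\|+\|\zeta'\|).\tag{12}$$

Define

$$Z_k=1+\|A\|^2+n^{-1}\big(\|u_k\|^2+\|r_k\|^2+\|y_k\|^2+\|\zeta\|^2+\|\zeta'\|^2\big).$$

Each moment of $Z_k$ is bounded by a constant, and $\mathbb P(Z_k>C)\le Ce^{-cn}$.

We generate $\sqrt nA$, the data and the perturbations linearly from one standard Gaussian vector. By (10) and (11), the Jacobians of $\tilde x_k,u_k,r_k$ with respect to this vector have operator norm at most $C\sqrt{Z_k}$. The Jacobian of $\tilde x_k$ has squared Frobenius norm at most $CZ_k\operatorname{tr}H_k$.

Let $\alpha_k=\operatorname{tr}H_k/n$ and $\beta_k=\operatorname{tr}R_k/n$. These variables are bounded. By stationarity, their means $\alpha$ and $\beta$ do not depend on $k$. Finally, let $\Gamma_0=G(u)+G(r)$.

**Lemma 1.** *There is a constant $\epsilon_0\in(0,1/B]$ such that, for $\epsilon\le\epsilon_0$:*

*(a) $\alpha\ge c$ and $\beta\ge c$;*

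*(b) $\mathbb E\big[Z_k\big((\alpha_k-\alpha)^2+(\beta_k-\beta)^2\big)\big]\le C/(\epsilon^2n)$;*

*(c) with probability at least $7/8$, $\Psi(\Gamma_0)\ge K\Lambda_K(\epsilon)-CK$.*

*Proof.* (a) By (11), $\beta\ge\mathbb Em_A/B\ge c$. For small $\epsilon$, (12) and the Poincaré inequality give

$$v_0/4\le n^{-1}\mathbb E\|\tilde x_k-\mathbb E\tilde x_k\|^2\le C\,\mathbb E[Z_k\alpha_k]\le C\sqrt\alpha.$$

The last step uses Cauchy–Schwarz and $\alpha_k^2\le\alpha_k/\mu$.

(b) Applying (8) in the variable $\zeta'$ gives $\mathbb E(\langle\zeta',\tilde x_k\rangle-\epsilon n\alpha_k)^2\le Cn$. By the Poincaré inequality, $\operatorname{Var}\langle\zeta',\tilde x_k\rangle\le Cn$. Thus $\operatorname{Var}\alpha_k\le C/(\epsilon^2n)$. The same argument with $\langle\zeta,r_k\rangle$ bounds $\operatorname{Var}\beta_k$. The weight $Z_k$ may be inserted because $\mathbb E[Z_k\mathbf 1\{Z_k>C\}]\le C/n$.

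(c) For $\theta\in\mathbb R^K$, write $r_\theta=\sum_k\theta_kr_k$, and likewise for other sequences. Given $A$ and $\zeta'$, the residual $r_k$ is a fixed Lipschitz function of the centered Gaussian vector $b_k$. Its mean Jacobian $\bar R\succeq m_AI$ does not depend on $k$. Gaussian integration by parts gives

$$\mathbb E[\langle b_\theta,r_\theta\rangle\mid A,\zeta']=\mathbb E[\langle b_\theta,\bar Rb_\theta\rangle\mid A,\zeta']\ge m_A\,\mathbb E[\|b_\theta\|^2\mid A].$$

Apply Cauchy–Schwarz, then the symmetry $A\mapsto-A$, then rotation invariance:

$$\mathbb E\|r_\theta\|^2\ge\mathbb E[m_A^2\|b_\theta\|^2]\ge\mathbb E[m_A^2\|Ay_\theta\|^2]=\mathbb E\big[m_A^2\|A\|_F^2/n\big]\,\mathbb E\|y_\theta\|^2\ge c\,\mathbb E\|y_\theta\|^2.$$

Since $\tilde x=u+y$, it follows that $\mathbb EG(\tilde x)\preceq C\,\mathbb E\Gamma_0$. By (12) and (6), $\Psi(\Sigma)\le\Psi(\mathbb E\Gamma_0)+CK$.

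By the Poincaré inequality, each entry of $\Gamma_0$ has variance at most $C/n$. Thus (7) gives

$$\mathbb E|\Psi(\Gamma_0)-\Psi(\mathbb E\Gamma_0)|\le CK^{3/2}/(\epsilon^2\sqrt n)\le CK.$$

Markov's inequality completes the proof. $\square$

### A.4. Lower bound

Consider $J$ adaptive products, chosen with knowledge of the data, the perturbations and an independent random seed. We may take each right query $v$ to be a unit vector orthogonal to the earlier right queries, and similarly for the left queries $w$.

After $j$ products, let $V_j$ and $W_j$ be the spans of the right and left queries. With $P^\perp$ denoting projection on the orthogonal complement, define

$$\Gamma_j=G(P_{V_j}^\perp u)+G(P_{W_j}^\perp r).$$

These matrices decrease with $j$.

**Lemma 2.** *If $\epsilon\le\epsilon_0$ and $J\le\epsilon n$, then $\mathbb E[\Psi(\Gamma_0)-\Psi(\Gamma_J)]\le C(J+K)$.*

*Proof.* Condition on the information available before product $j$, and abbreviate $V=V_{j-1}$ and $W=W_{j-1}$. The block $P_W^\perp AP_V^\perp$ still has independent $\mathcal N(0,1/n)$ entries in orthonormal bases, and the rest of $A$ is known. This follows by induction, since each product reveals one row or column of the remaining block.

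*A right query.* Let the query be $v$, and put $a_j=P_W^\perp Av$. Then $\xi=\sqrt n\,a_j$ is standard Gaussian in $W^\perp$ and is conditionally independent of $A-a_jv^\top$. By (10), the map $\xi\mapsto P_W^\perp r_k$ has Jacobian

$$-n^{-1/2}P_W^\perp\big(\langle v,u_k\rangle R_k+AH_kv\,r_k^\top\big)P_W^\perp.\tag{13}$$

The squared norm of this map and the squared Frobenius norm of its Jacobian are at most $CnZ_k$. Apply (8) and divide by $n$. This shows that

$$\langle a_j,r_k\rangle+\langle v,u_k\rangle\operatorname{tr}(P_W^\perp R_k)/n$$

has bounded second moment. Also, $|\operatorname{tr}(P_W^\perp R_k)/n-\beta_k|\le J/n\le\epsilon$. Writing $\pi_{jk}=\langle v,u_k\rangle$, we obtain

$$\beta\,\pi_{jk}=-\langle a_j,P_{W_j}^\perp r_k\rangle+\omega_{jk},\tag{14}$$

where

$$|\omega_{jk}|\le C\big(|\alpha_k-\alpha|+|\beta_k-\beta|+\epsilon\big)|\pi_{jk}|+\omega'_{jk},\qquad \mathbb E(\omega_{jk}')^2\le C.\tag{15}$$

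*A left query.* Let the query be $w$, and put $a_j=P_V^\perp A^\top w$ and $\pi_{jk}=\langle w,r_k\rangle$. As a function of $\sqrt n\,a_j$, the vector $P_V^\perp u_k$ has Jacobian

$$n^{-1/2}P_V^\perp\big(\langle w,r_k\rangle H_k-H_kA^\top w\,u_k^\top\big)P_V^\perp.$$

The same argument gives

$$\alpha\,\pi_{jk}=\langle a_j,P_{V_j}^\perp u_k\rangle+\omega_{jk},\tag{16}$$

again with (15).

*The loss of volume.* In both cases $\Gamma_{j-1}=\Gamma_j+\pi_j\pi_j^\top/n$, where $\pi_j=(\pi_{jk})_k$. Let $Y$ have columns $(P_{V_j}^\perp u_k,P_{W_j}^\perp r_k)$, so that $n\Gamma_j=Y^\top Y$. By concavity,

$$\Psi(\Gamma_{j-1})-\Psi(\Gamma_j)\le\pi_j^\top(Y^\top Y+n\epsilon^2I)^{-1}\pi_j.$$

As a vector indexed by $k$, the first term on the right of (14) or (16) is $Y^\top$ applied to a vector of norm $\|a_j\|$. Moreover $Y(Y^\top Y+n\epsilon^2I)^{-1}Y^\top\preceq I$. Lemma 1(a) therefore yields

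$$\Psi(\Gamma_{j-1})-\Psi(\Gamma_j)\le C\|a_j\|^2+\frac C{n\epsilon^2}\sum_k\omega_{jk}^2.$$

We have $\mathbb E\|a_j\|^2\le B$. By Bessel's inequality, $\sum_j\pi_{jk}^2\le nZ_k$. Summing over $j$ and using (15) and Lemma 1(b), we get

$$\mathbb E[\Psi(\Gamma_0)-\Psi(\Gamma_J)]\le CJ+CK\Big(\frac1{\epsilon^4n}+1\Big)+\frac{CJK}{n\epsilon^2}\le C(J+K),$$

because $1\le K\le\epsilon^4n$. $\square$

Now take a method that achieves (2) within budget $N\ge1$ with probability at least $1/2$. Since $\operatorname{tr}\Sigma\le CK$, we have $\Lambda_K(\epsilon)\le\log(1+C/\epsilon^2)$. The bound $1+\Lambda_K(\epsilon)\le CN$ is therefore immediate if $\epsilon>\epsilon_0$. It is also immediate if $5NK>\epsilon n$, since then $N>\epsilon^{-3}/5$. Assume that neither case occurs.

Use $K$ products to supply the vectors $b(t_k)$. Run the method, and stop it with zero outputs if it would exceed its budget. Then query $\hat u_k=x_k-y_k$ on the right and $\hat r_k=e_k-A\hat u_k$ on the left, for every $k$. After padding, this is a sequence of $J=\lfloor5NK\rfloor$ products.

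Since $\hat u_k\in V_J$ and $\hat r_k\in W_J$,

$$\Psi(\Gamma_J)\le\frac{\operatorname{tr}\Gamma_J}{\epsilon^2}\le\frac{1+\|A\|^2}{n\epsilon^2}\sum_k\|x_k-\tilde x_k\|^2.\tag{17}$$

Each of the following events has probability at least $7/8$:

- $\|A\|\le C$ and $\|\zeta\|+\|\zeta'\|\le C\sqrt n$;
- $\Psi(\Gamma_0)-\Psi(\Gamma_J)\le CNK$, by Lemma 2 and Markov's inequality;
- the event in Lemma 1(c).

With positive probability, all three occur and the method succeeds. Then (2), (12) and (17) give $\Psi(\Gamma_J)\le CK$, so $K\Lambda_K(\epsilon)\le CNK$. This proves Theorem 2. $\blacksquare$

### A.5. Order in the sampling period

We return to the unperturbed problem and write $h=T_{\mathrm s}$. For fixed $A$, let $x^*(t)=F(\xi(t))$. Put $p_\ell=\mathbb E\|F_\ell\|^2/n$, where the expectation includes $A$. Then

$$\tau(\ell)=\sum_{j\ge\ell}p_j,\qquad \Sigma_{kl}=\sum_jp_j\,\rho\big((k-l)h\big)^j.$$

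The variance condition of Theorem 2 holds because $\tau(1)\ge c$.

For $j\ge7/(ah^2)$, Bernoulli's inequality and (4) give $|\rho(ih)|^j\le1/(7i^2)$ for $1\le i<K$. The matrix $(\rho((k-l)h)^j)_{kl}$ then has unit diagonal and absolute off-diagonal row sums below $1/2$. For all other $j$ it is positive semidefinite. Hence $\Sigma\succeq ch^{2s}I$, and

$$\Lambda_K(\epsilon)\ge\log(1+ch^{2s}/\epsilon^2).$$

For the converse, fix an integer $m>s$. The spectral measure of $\rho$ is symmetric and has all moments. A sum $U_j$ of $j$ independent samples from it has characteristic function $\rho^j$, and $\mathbb EU_j^{2m}\le Cj^m$. Summing over dyadic ranges of $j$ gives

$$n^{-1}\mathbb E\|\Delta^mx_k^*\|^2=\sum_jp_j\,\mathbb E|e^{\mathrm ihU_j}-1|^{2m}\le C\sum_jp_j\min\{1,jh^2\}^m\le Ch^{2s}.\tag{18}$$

Apply to both sides of $\Sigma+\epsilon^2I$ the unit triangular transformation that takes $m$-th differences from index $m+1$ onward. Hadamard's inequality and $\epsilon\le h^s$ give $\det(\Sigma+\epsilon^2I)\le C^Kh^{2s(K-m)}$. Thus

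$$\Lambda_K(\epsilon)\le C+2\log(h^s/\epsilon)+2sm\,K^{-1}\log(1/h).$$

The last term is bounded by hypothesis. Theorem 3 now follows from Theorem 2. $\blacksquare$

### A.6. Spectrum of the elastic net

Fix $A$, and let $a_i$ now denote its columns. Write $b=M\xi$, where $M=[AS_y,\ \sigma I]$ and $S_yS_y^\top$ is the signal covariance. The optimality condition is $x^*=\operatorname{soft}_\lambda(A^\top r)/\mu$, where $\operatorname{soft}_\lambda$ is soft thresholding.

The map $b\mapsto r$ is odd, $1$-Lipschitz and $m_A$-strongly monotone. In particular, $r$ has a density, so almost surely $|a_i^\top r|\ne\lambda$ for all $i$. With $D=\operatorname{diag}(\mathbf 1\{|a_i^\top r|>\lambda\})$,

$$R=(I+ADA^\top/\mu)^{-1},\qquad \nabla F=DA^\top RM/\mu.$$

Let $\xi,\xi'$ have correlation $\varrho\in[0,1)$, and let $\mathcal I$ be the set of indices at which their matrices $D$ differ. The difference of the two Jacobians has rank at most $2|\mathcal I|$. Its operator norm is at most $C\|M\|$, by (10) and (11). For $i\in\mathcal I$, row $i$ vanishes in one Jacobian and has norm at least $\sigma m_A\|a_i\|/\mu$ in the other. Therefore

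$$c\,m_A^2\sum_{i\in\mathcal I}\|a_i\|^2\le\|\nabla F(\xi)-\nabla F(\xi')\|_F^2\le C\|M\|^2|\mathcal I|.\tag{19}$$

We next estimate the probability that $i\in\mathcal I$. Split $\xi=(\xi_1,\xi_\perp)$, where $\xi_1$ is the coordinate of the noise along $a_i$. The function $\varphi=a_i^\top r/\|a_i\|$ is odd and $\|M\|$-Lipschitz. Its slope in $\xi_1$ lies in $[\sigma m_A,\sigma]$. Thus $D_{ii}=0$ exactly when

$$\theta_-(\xi_\perp)\le\xi_1\le\theta_+(\xi_\perp),$$

where $\theta_\pm$ are Lipschitz with constant $\|M\|/(\sigma m_A)$.

Write $\xi_1=\bar\xi+\delta$ and $\xi_1'=\bar\xi-\delta$. The variables $\bar\xi$ and $\delta$ are independent Gaussians with variances $(1+\varrho)/2$ and $(1-\varrho)/2$. Then $i\in\mathcal I$ exactly when $\bar\xi$ lies in the symmetric difference of the intervals

$$[\theta_--\delta,\ \theta_+-\delta]\qquad\text{and}\qquad[\theta_-'+\delta,\ \theta_+'+\delta].$$

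By (9), $\mathbb E|\theta_\pm-\theta_\pm'|^2\le2(1-\varrho)\operatorname{Lip}(\theta_\pm)^2$. Since $\bar\xi$ has bounded density,

$$\mathbb P(i\in\mathcal I\mid A)\le C(1+\|A\|)^3\sqrt{1-\varrho}.\tag{20}$$

For a lower bound, restrict to $\|A\|\le C$ and $\|a_i\|\ge c$, an event of probability at least $1/2$. Both intervals then have length at least $2\lambda/(\sigma\|a_i\|)\ge c$. The variable $\varphi(0,\xi_\perp)$ is centered and has bounded variance. Hence the four numbers $\theta_\pm,\theta_\pm'$ lie in $[-C,C]$ with probability at least $1/2$.

Given these numbers, with probability at least $c$ we have $\delta(\theta_+'-\theta_+)\ge0$ and $\frac12\sqrt{1-\varrho}\le|\delta|\le\sqrt{1-\varrho}$. The right endpoints then differ by at least $\sqrt{1-\varrho}$. The symmetric difference thus contains an interval of length $c\sqrt{1-\varrho}$ within a bounded range. On the restricted event, $\mathbb P(i\in\mathcal I\mid A)\ge c\sqrt{1-\varrho}$.

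Combining these estimates with (19) and (9), and averaging over $A$, gives

$$\sum_{j\ge2}jp_j(1-\varrho^{j-1})\asymp\sqrt{1-\varrho}.$$

With $\varrho=1-1/\ell$, this reads

$$\sum_{j\ge2}jp_j\min\{1,j/\ell\}\asymp\ell^{-1/2},\qquad \ell\ge1.\tag{21}$$

The upper bound in (21), together with $\tau(1)\le C$, gives $\tau(\ell)\le C\ell^{-3/2}$.

By dyadic summation, the terms of (21) with $j<\eta\ell$ or $j>\ell/\eta$ then contribute at most $C\sqrt\eta\,\ell^{-1/2}$. For a small constant $\eta$, the remaining terms give $(\ell/\eta)\,\tau(\eta\ell)\ge c\ell^{-1/2}$. Rescaling yields $\tau(\ell)\ge c\ell^{-3/2}$. With Theorem 3, this proves Theorem 4. $\blacksquare$

### A.7. Error of the Newton step

*Moments of the residual.* By (19) and (20), the upper bound on $\tau$ holds conditionally on $A$, with a constant polynomial in $\|A\|$. The same is then true of (18) with $m=2$ and $s=3/2$.

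The coordinates of $\Delta\xi$ and $\Delta^2\xi$ have standard deviations at most $Ch$ and $Ch^2$. Also $\|\Delta r\|\le\|\Delta b\|$ and $\Delta^2r=\Delta^2b-A\Delta^2x^*$. Given $A$, the norm $\|\Delta^2r\|$ is a $4\|M\|$-Lipschitz function of a standard Gaussian vector. Gaussian concentration therefore gives

$$\mathbb E\|\Delta r\|^6\le Cn^3h^6,\qquad \mathbb E\|\Delta^2r\|^3\le C(n^{3/2}h^{9/2}+1).\tag{22}$$

*Gaussian approximation.* Let $\beta=\mathbb E\operatorname{tr}R/n$, and let $\bar r^{\,i}$ be the expectation of $r$ over the column $a_i$ alone. At each sampling time define

$$\phi=A^\top r+\beta x^*,\qquad \bar\phi_i=a_i^\top\bar r^{\,i}+\beta y_i.$$

The Jacobian of $r$ with respect to $\sqrt n\,a_i$ is (13), with $W=\{0\}$ and $v$ the $i$-th coordinate vector. The expected squared Frobenius norms of these Jacobians sum over $i$ to at most $Cn$. The Poincaré inequality, and then (8) applied to $r-\bar r^{\,i}$, give

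$$\sum_i\mathbb E\|r-\bar r^{\,i}\|^2\le Cn,\qquad \sum_i\mathbb E\big(a_i^\top(r-\bar r^{\,i})+u_i\operatorname{tr}R/n\big)^2\le C.\tag{23}$$

The proof of Lemma 1(b), with the noise $e$ in place of $\epsilon\zeta$, gives $\mathbb E[(\operatorname{tr}R/n-\beta)^2\|u\|^2]\le C$. Hence

$$\mathbb E\|\phi-\bar\phi\|^2\le C.\tag{24}$$

Given everything except $a_i$, the sequence $\bar\phi_i(t_k)$ is Gaussian.

*Reduction to one coordinate.* The points $\pm\gamma\lambda$ divide the line into three closed intervals. Let $I(z_i)$ be the one selected by (5), and let $z^*=x^*-\gamma\nabla f(x^*)$.

Replace soft thresholding in $\mathcal T_{k+1}$ by its affine piece on these intervals. On $\mathcal E$, the resulting map is a $(1-\gamma\mu)$-contraction with fixed point $x^+$. In each coordinate, the difference between soft thresholding and its affine piece is $1$-Lipschitz and vanishes on $I(z_i)$. Thus

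$$\|x^+-x_{k+1}^*\|^2\le C\sum_i\operatorname{dist}\big(z_i^*(t_{k+1}),I(z_i)\big)^2.\tag{25}$$

The optimality condition gives $z_i^*=\chi(\phi_i)$. Here $\chi$ is continuous, odd and piecewise linear, with slope $\gamma$ on $[-\lambda,\lambda]$ and slope $1/(\mu+\beta)$ elsewhere.

Fix $i$, and let $\phi_-,\phi_0,\phi_+$ be the values of $\bar\phi_i$ at $t_{k-1},t_k,t_{k+1}$. Since $\nabla f$ is affine,

$$z_i=2\chi(\phi_0)-\chi(\phi_-)+\delta_i,\qquad \delta_i=\gamma a_i^\top\Delta^2b+\delta_i'.$$

The term $\delta_i'$ collects the errors of $x_k$ and $x_{k-1}$ and the errors in (24). We have $\mathbb E(a_i^\top\Delta^2b)^4\le Ch^8$, and $|t|\le h^{3/2}+t^2h^{-3/2}$ for every real $t$. It follows that $|\delta_i|\le h^{3/2}+\delta_i^\circ$, where

$$\sum_i\mathbb E\big[(\delta_i^\circ)^2\mathbf 1_{\mathcal E}\big]\le C\big(nh^5+1+nE_k+nE_{k-1}\big).\tag{26}$$

Put $\eta=\phi_+-2\phi_0+\phi_-$ and $\omega=|\phi_+-\phi_0|+|\phi_0-\phi_-|+|\delta_i|$. The distance $D_i=\operatorname{dist}(\chi(\phi_+),I(z_i))$ is always at most $C\omega$.

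Suppose that $D_i>0$ and that $\omega$ is below a small constant. Then $D_i=|\chi(\phi_+)-\chi(\nu)|$ for some $\nu\in\{\pm\lambda\}$ such that $\chi(\nu)$ lies between $\chi(\phi_+)$ and $z_i$. Moreover $\phi_-,\phi_0,\phi_+$ all lie within $\lambda$ of $\nu$. In that range,

$$2\chi(\phi_0)-\chi(\phi_-)-\chi(\nu)=\theta\,(2\phi_0-\phi_--\nu)$$

for some $\theta$ between the two slopes of $\chi$. This is clear if $\phi_0$ and $\phi_-$ lie on the same side of $\nu$. Otherwise $2(\phi_0-\nu)$ and $\nu-\phi_-$ have the same sign, and $\theta$ is a weighted mean of the slopes.

Thus $z_i-\chi(\nu)=\theta(\phi_+-\nu-\eta)+\delta_i$. Its product with $\phi_+-\nu$ is nonpositive, so $|\phi_+-\nu|\le|\eta|+|\delta_i|/\theta$. Combining this with the case of large $\omega$ gives

$$\begin{aligned}D_i^2\le{}&C\sum_{\nu=\pm\lambda}(\phi_+-\nu)^2\,\mathbf 1\big\{|\phi_+-\nu|\le C(|\eta|+h^{3/2})\big\}\\&+C\big(|\phi_+-\phi_0|^6+|\phi_0-\phi_-|^6+h^9+(\delta_i^\circ)^2\big).\end{aligned}\tag{27}$$

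*Averaging.* By (22), the sixth powers in (27) have expectation at most $Ch^6$.

For the first line, condition on everything except $a_i$. Then $\phi_+$ is a constant plus $s_i\xi_1$, and $|\eta|+h^{3/2}\le s_i'(1+|\xi_1|+|\xi_2|)$. Here $\xi_1,\xi_2$ are independent standard normals, and

$$s_i=\frac{\|\bar r^{\,i}(t_{k+1})\|}{\sqrt n},\qquad s_i'=h^{3/2}+\beta|\Delta^2y_i|+\frac{\|\Delta^2\bar r^{\,i}\|}{\sqrt n}.$$

On $j\le|\xi_1|<j+1$, the indicator forces $|\phi_+-\nu|\le Cs_i'(2+j+|\xi_2|)$. On that range the density of $\phi_+$ is at most $e^{-j^2/2}/s_i$. Summing over $j$, the conditional expectation of the first line is at most

$$C\min\{(s_i')^3/s_i,\ (s_i')^2\}\le C(s_i')^3+C\,\mathbf 1\{s_i<c\}.$$

By Jensen's inequality and (22), $\mathbb E(s_i')^3\le C(h^{9/2}+n^{-3/2})$. Since $\sigma>0$, we have $\|r\|\ge m_A\|b\|\ge2c\sqrt n$ outside an event of exponentially small probability. The first bound in (23) then gives $\sum_i\mathbb P(s_i<c)\le C$.

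Collecting (24)–(27) and applying the $N_0$ forward-backward steps, we obtain

$$E_{k+1}\le C(1-\gamma\mu)^{2N_0}\big(E_k+E_{k-1}+h^{9/2}+n^{-1}\big),$$

where $C$ does not depend on $N_0$. Choose $N_0$ so that the prefactor is at most $1/4$. Iterating gives the first claim of Theorem 5.

Without the Newton step,

$$\hat x-x_{k+1}^*=2(x_k-x_k^*)-(x_{k-1}-x_{k-1}^*)-\Delta^2x_{k+1}^*.$$

By (18), the same recursion holds with $h^3$ in place of $h^{9/2}+n^{-1}$. This completes the proof. $\blacksquare$
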